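# A Fourth-Root Law for Concave Utility Reinforcement Learning with Observed Noise and Adaptive Low-Rank Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy MD-CURL minimizes changing convex functions of an occupancy measure when the dynamics are known up to the law of an observed noise. Its stated regret after $T$ episodes is $\tilde O(\sqrt T)$, with only logarithmic dependence on the number of states $|\mathcal X|$. We determine what is achievable when the objectives are chosen by an adversary who knows the noise law and sees past episodes. Suppose that the dynamics are invertible in the noise, that $M$ agents are observed per episode, and that each objective is nonlinear in at most $r\le\min\{|\mathcal X|,MT\}$ directions. For a fixed horizon, action set and Lipschitz constant, the minimax expected regret is

$$\Theta\Big(\sqrt T+\big(r\min\{|\mathcal X|,MT\}\big)^{1/4}\sqrt{T/M}\Big).$$

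Tracking a single statistic therefore costs the fourth root of the number of states, up to a ceiling of order $T^{3/4}$. For large $T$ we determine this ceiling in all parameters. For one statistic and a loss with an $\alpha$-Hölder derivative, the ceiling becomes $T^{(3-\alpha)/4}$ up to logarithms. Against such an adversary, Greedy MD-CURL itself can have linear regret on quadratic objectives once $|\mathcal X|$ is of order $MT$.

## 1 Introduction

In online concave utility reinforcement learning (CURL), a learner plays policies $\pi^1,\dots,\pi^T$ in a Markov decision process (MDP) with states $\mathcal X$, actions $\mathcal A$, horizon $N$ and kernel $p$. Its regret is

$$R_T:=\sum_{t=1}^TF^t(\mu^{\pi^t,p})-\min_\pi\sum_{t=1}^TF^t(\mu^{\pi,p}),\qquad F^t(\mu):=\sum_{n=1}^Nf^t_n(\mu_n).\tag{1}$$

Here $\mu_n^{\pi,p}$ is the law of the state-action pair at step $n$, and each $f_n^t$ is convex and $\ell$-Lipschitz for $\|\cdot\|_1$.

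Many objectives are nonlinear in only a few directions, whose number we call the *rank*. **Reinforcement learning** has rank zero. **Tracking** a target with an average, such as the consumption of a fleet of appliances, has rank one. A **multi-objective** problem with $r$ targets has rank at most $r$.

Moreno et al. (2023) study Problem (1) for dynamics

$$x_n=g_n(x_{n-1},a_{n-1},\varepsilon_n),\qquad \varepsilon_n\sim h_n,\tag{2}$$

where $g_n$ is known, $h_n$ is unknown, and the noises of $M$ agents are observed in every episode. Their Theorem 5.4 states a regret of $\tilde O(\ell N^2\sqrt T)$ for Greedy MD-CURL, in which $|\mathcal X|$ enters only through $\sqrt{\log|\mathcal X|}$.

The objectives there may change arbitrarily, and it is not specified whether they may depend on earlier episodes. We study the case where they may. This is natural in energy management, where tomorrow's objective is set after today's consumption has been seen. In ordinary full-information learning such dependence does not change the minimax regret (Cesa-Bianchi and Lugosi, 2006, Section 4.1). In model (2) it can cost a polynomial factor.

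**Contribution 1:** We prove a lower bound for all learners against an adversary who knows $h$ and sees past noise. For rank $r\le\min\{|\mathcal X|,MT\}$, the expected regret is at least of order

$$\ell N\big(r\min\{|\mathcal X|,MT\}\big)^{1/4}\sqrt{T/M}.$$

With $r=M=1$ and $|\mathcal X|=T$, this is $\ell NT^{3/4}$. No algorithm can therefore have the guarantee stated for Greedy MD-CURL against this adversary. On the same family of instances, regret $O(\ell N\sqrt T)$ is possible if the objectives are fixed in advance.

**Contribution 2:** For dynamics invertible in the noise, we match this bound up to a factor depending only on $N$ and $|\mathcal A|$. For large $T$ and sufficiently many states, the match is up to absolute constants, at the rate $\ell N^{5/4}(r\log|\mathcal A|/M)^{1/4}T^{3/4}$. For rank one and fixed $N$ and $|\mathcal A|$, we also determine the effect of smoothness up to logarithms. Among losses with an $\alpha$-Hölder derivative, regret $\sqrt T\,\mathrm{polylog}(|\mathcal X|,T)$ is achievable exactly when $\alpha=1$. The learner used for these bounds stores a table of size exponential in $N$.

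**Contribution 3:** We show that Greedy MD-CURL is polynomially suboptimal against this adversary, however it is tuned. For $|\mathcal X|$ up to order $MT$, it pays $|\mathcal X|^{1/2}$ on rank-one objectives, where the optimum is $|\mathcal X|^{1/4}$.

## 2 Related Work

The closest work is Moreno et al. (2023), whose model and policy update we use. The proof of their Proposition 5.5 applies a concentration inequality for a fixed function to a function built from $\pi^t$ and $F^t$. Our examples exploit the dependence of that function on the data. MetaCURL (Moreno et al., 2024) allows changing noise laws and assumes an oblivious adversary. For fully unknown kernels, Rosenberg and Mansour (2019) and Moreno et al. (2025) obtain $\sqrt T$ regret with a factor at least linear in $|\mathcal X|$. We know of no earlier bound for CURL that identifies the cost of adaptive objectives.

Model (2) is also known as an exogenous MDP. For fixed linear rewards, Wan et al. (2024) show that the regret with observed noise scales as the square root of an effective dimension. Liang et al. (2026) study when greedy learning suffices in such models.

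In adaptive data analysis (Dwork et al., 2015), an analyst who does not see the sample tries to cause one inaccurate answer. Lower bounds were given by Hardt and Ullman (2014) and Steinke and Ullman (2015). Elder (2016) uses posteriors with large uncertainty in one direction, and Marchant and Rubinstein (2025) treat growing samples. Our adversary sees the sample, but must cause errors in a constant fraction of the rounds while new data arrive.

Several of our tools are borrowed. The lower bound uses small random linear tilts of a posterior, as in stochastic localization (Eldan, 2013; Chen and Eldan, 2022), followed by Le Cam's two-point method. The estimator adapts multiplicative weights for query answering (Hardt and Rothblum, 2010) and uses optimal designs (Kiefer and Wolfowitz, 1960). We bound the comparator by an information relaxation (Brown et al., 2010), and handle delay by alternating two learners (Weinberger and Ordentlich, 2002).

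## 3 General Problem Formulation

All sets are finite, with $|\mathcal X|\ge3$ and $|\mathcal A|\ge2$. A *system* consists of the law $\mu_0$ of $(x_0,a_0)$, noise alphabets $\mathcal E_n$ and maps $g_n$, all known to the learner. The noises are independent across steps, agents and episodes. We write $\mathcal E:=\prod_n\mathcal E_n$ and $h:=\bigotimes_nh_n$.

The system is *invertible* if every $g_n(x,a,\cdot)$ is injective. This is the condition under which Moreno et al. (2023) recover the noise from trajectories, and it implies $|\mathcal E_n|\le|\mathcal X|$.

**Online protocol.** In episode $t$:

1. The learner chooses a Markov policy $\pi^t$.
2. The adversary chooses $F^t$, possibly at random, knowing $h$ and everything that has happened so far.
3. Then $M$ agents follow $\pi^t$, and the learner observes their noise sequences and $F^t$.

**Classes of objectives.** Each convex $f$ comes with a subgradient map $\nabla f:\Delta_{\mathcal X\times\mathcal A}\to[-\ell,\ell]^{\mathcal X\times\mathcal A}$. Let $W(f)$ be the span of the differences $\nabla f(\mu)-\nabla f(\nu)$.

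- $\mathcal L_r$ is the class of objectives with $\dim W(f)\le r$. The space $W(f_n^t)$ may change with $n$ and $t$.
- For $\alpha\in(0,1]$, the class $\mathcal S_\alpha\subset\mathcal L_1$ consists of the functions $\ell\phi(\langle w,\mu\rangle)$ with $\|w\|_\infty\le1$, where $\phi$ is convex on $[-1,1]$, $|\phi'|\le1$, and $|\phi'(y)-\phi'(y')|\le2|y-y'|^\alpha$.

For a class $\mathcal C$, with $\mathcal X,\mathcal A,N,M,T$ given, the minimax regret is

$$\mathcal R(\mathcal C):=\sup_{\text{invertible systems}}\ \inf_{\text{learners}}\ \sup_{h,\ \text{adversaries with }f_n^t\in\mathcal C}\mathbb E[R_T].$$

The letters $c,C$ denote positive absolute constants. Throughout,

$$m:=MT,\qquad G:=N\log|\mathcal A|,\qquad b:=\sqrt{G(1+N/M)},$$

$$\lambda_r:=\Big(\min\Big\{1,\frac rm\Big\}\min\Big\{1,\frac{|\mathcal X|}m\Big\}\Big)^{1/4}.$$

## 4 CURL against an adaptive adversary

### 4.1 A load-balancing system

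There are $d$ sites. A state is a pair $(i,s)\in[d]\times\{-1,0,1\}$. Any further states are absorbing, unreachable and carry no load. Each action has a sign, and both signs occur.

An agent with $s=\pm1$ has *load* $z=s$. An agent with $s=0$ is flexible, and its load $z$ is the sign of its action. At the first step $x_1=\varepsilon_1$. Later steps are noiseless and send the agent to $(i,z)$, so its site and load never change. This system is invertible.

For $\theta\in\{\pm1\}^d$ and $\delta\in[0,1]$, the first noise has law

$$h_\theta(i,0)=\frac1{2d},\qquad h_\theta(i,s)=\frac{1+\delta s\theta_i}{4d}\quad(s=\pm1).\tag{3}$$

Let $u_i\in[-1,1]$ be the mean sign of the action taken at $(i,0)$ in step 1. Split the sites into groups $I_1,\dots,I_r$ of size $q=d/r$. For $v\in[-1,1]^d$, define $w_j^v((i,s),a):=v_i\,z\,\mathbf 1\{i\in I_j\}$. For every $n\in[N]$,

$$\langle w_j^v,\mu_n^{\pi,p}\rangle=\frac{Y_j(v,u)}{2r},\qquad Y_j(v,u):=\frac1q\sum_{i\in I_j}v_i(u_i+\delta\theta_i).\tag{4}$$

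We use the objectives

$$f^v(\mu):=\ell\sum_{j=1}^r|\langle w_j^v,\mu\rangle|\qquad\text{and, for }r=1,\qquad f^{v,\alpha}(\mu):=\frac{\ell\,|\langle w_1^v,\mu\rangle|^{1+\alpha}}{1+\alpha}.$$

The $w_j^v$ have disjoint supports, so $f^v\in\mathcal L_r$. Also $f^{v,\alpha}\in\mathcal S_\alpha$. The policy with $u=-\delta\theta$ has zero loss for every $v$, so the regret equals the learner's total loss.

### 4.2 The adversary

The adversary works in $K$ windows. In each it picks a vector $v$ that is slightly correlated with the part of $\theta$ still unknown, and hides the sign of the correlation. This creates an imbalance of some size $\lambda$.

Two constraints limit $\lambda$. The sign stays hidden during a window if $\lambda^2\lesssim rK/m$. The $K$ vectors together leave $\theta$ uncertain if $\lambda^2\lesssim d/(mK)$. The choice $K=\sqrt{d/r}$ balances the two and gives the fourth root. The next lemma makes this precise.

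**Lemma 4.1.** *Let $r,q,K,L$ be positive integers with $d=rq\le m$, $q\ge1024K$ and $qL\le mK$. Set $\delta=\sqrt{d/(8m)}$. Draw $\theta$ uniformly, and then a stream of $m$ independent samples from $h_\theta$. Fix $K$ disjoint windows of at most $L$ consecutive samples, numbered in time order.*

*There is a randomized rule that chooses $v^k\in\{\pm1\}^d$ just before window $k$, using $\theta$ and the past, with the following property. If $u\in\mathbb R^d$ is a function of $v^1,\dots,v^k$, the samples up to the end of window $k$, and an independent seed, then*

$$\mathbb E|Y_j(v^k,u)|\ge\frac1{46}\sqrt{\frac d{mK}}\qquad\text{for all }j\in[r].$$

*Proof.* See Appendix A.1. ∎

**Theorem 4.2.** *Let $1\le r\le|\mathcal X|$ and $\alpha\in(0,1]$. Then:*

1. $\mathcal R(\mathcal L_r)\ge c\ell N(\sqrt T+T\lambda_r)$.
2. $\mathcal R(\mathcal S_\alpha)\ge c\ell N(\sqrt T+T\lambda_1^{1+\alpha})$.
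3. *If $T\ge2^{21}G(r+(M+N)^2)$ and $|\mathcal X|\ge m|\mathcal A|^{N+1}$, then $\mathcal R(\mathcal L_r)\ge c\ell NT(rG/m)^{1/4}$.*

*Proof.* See Appendices A.2 and A.3. ∎

For small $r$, the difficulty of these instances comes from adaptivity.

**Proposition 4.3.** *Consider the system of Section 4.1, with a noise law of the form (3) and objectives $f_n^t=f^{v^t}$. If $v^1,\dots,v^T$ are fixed before the first episode, some learner has $\mathbb E[R_T]\le C\ell N(\sqrt T+\sqrt{rT/M})$.*

*Proof.* See Appendix A.4. ∎

## 5 Matching the lower bounds

### 5.1 Learning the model

For $e\in\mathcal E$, let $\mu^{\pi,e}$ be the state-action distributions when the noise sequence is frozen at $e$. For $\omega\in\Delta_{\mathcal E}$, put $\mu^{\pi,\omega}:=\sum_e\omega(e)\mu^{\pi,e}$. In particular $\mu^{\pi,h}=\mu^{\pi,p}$.

In episode $t$, the learner needs $h$ only on the spaces

$$\Psi_n^t:=\big\{e\mapsto\langle w,\mu_n^{\pi^t,e}\rangle:\ w\in W(f_n^t)\big\},$$

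which have dimension at most $r$. For a signed measure $\eta$, write $\eta(\psi):=\sum_e\eta(e)\psi(e)$ and

$$\|\eta\|_\Psi:=\sup\{\eta(\psi):\psi\in\Psi,\ \|\psi\|_\infty\le1\}.$$

**Lemma 5.1.** *Given $\omega\in\Delta_{\mathcal E}$ and a space $\Psi\subseteq\mathbb R^{\mathcal E}$ of dimension at most $r$, there is a map $\varphi:\mathcal E\to\mathbb R^r$ such that, for all $e$, all $y\in\mathbb R^r$ and all $\eta$,*

$$\|\varphi(e)\|_2^2\le r,\qquad \omega(\langle y,\varphi\rangle^2)\le\|y\|_2^2,\qquad \|\eta\|_\Psi^2\le2\|\eta(\varphi)\|_2^2 .$$

*Proof.* See Appendix B.1. ∎

Given $\omega$ and spaces $\Psi_1,\dots,\Psi_N$, let $\varphi_1,\dots,\varphi_N$ be these maps. A *correction* with sample $\varepsilon$ and rate $\gamma$ replaces $\omega$ by

$$\omega^+(e)\propto\omega(e)\exp(\gamma U(e)),\qquad U(e):=\frac1N\sum_{n=1}^N\big\langle\varphi_n(\varepsilon)-\omega(\varphi_n),\varphi_n(e)\big\rangle.\tag{5}$$

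**Lemma 5.2.** *Suppose $\mathbb E\,\mathrm{KL}(h\|\omega_1)\le H$, with $H>0$. Apply $L$ corrections with $\gamma=\frac12\min\{1/r,\sqrt{H/(rL)}\}$. Assume that the spaces $\Psi_{s,n}$ of correction $s$ have dimension at most $r$. Assume also that its sample has law $h$ conditionally on these spaces and the past. Then*

$$\mathbb E\sum_{s=1}^L\frac1N\sum_{n=1}^N\|h-\omega_s\|_{\Psi_{s,n}}^2\le8\sqrt{rHL}.$$

*Proof.* See Appendix B.2. ∎

### 5.2 Optimization problem

The policy is updated by one MD-CURL iteration of Moreno et al. (2023), written here for losses. Given a loss vector $l$ and a kernel $\hat p$, set $\tilde Q_N=l_N$ and compute backwards

$$\tilde Q_n=l_n+\hat p_{n+1}\tilde V_{n+1},\qquad \tilde V_n(x)=-\frac1\tau\log\sum_a\pi_n(a|x)e^{-\tau\tilde Q_n(x,a)},$$

$$\pi_n^+(a|x)=\pi_n(a|x)\,e^{\tau(\tilde V_n(x)-\tilde Q_n(x,a))}.\tag{6}$$

Greedy MD-CURL builds $\hat p$ from all past data. We build it only from samples independent of $\pi$ and $l$.

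**Lemma 5.3.** *Run $K$ updates (6) from the uniform policy, with $\tau=\sqrt{2G/K}/(\ell N)$ and loss vectors $l^k$ with entries in $[-\ell,\ell]$. Let $\hat p^k$ be the empirical kernel of $J$ noise sequences that are i.i.d. with law $h$ conditionally on $l^1,\dots,l^k$ and the earlier batches. Then*

$$\mathbb E\max_\pi\sum_{k=1}^K\langle l^k,\mu^{\pi^k,p}-\mu^{\pi,p}\rangle\le\ell N\sqrt{2GK}\big(1+\sqrt{N/J}\big).$$

*Proof.* See Appendix B.3. ∎

**Algorithm 1: Corrected MD-CURL.** Set $M'=\lceil M/2\rceil$ and let $\pi^1$ be uniform. Epoch $j\ge0$ consists of the episodes $2^j<t\le2^{j+1}$. At its start, reset $\omega$ to the product over $n$ of the add-one estimates of $h_n$, computed from all $M2^j$ earlier samples. Tune $\gamma$ by Lemma 5.2, with $L=M'2^j$ and with $H$ equal to

$$H_j:=N\log\Big(1+\frac{|\mathcal X|-1}{M2^j}\Big).$$

At the end of episode $t$:

1. Apply (5) with the spaces $\Psi_n^t$ to the noises of agents $1,\dots,M'$ in turn. Let $\bar\omega^t$ be the average of the $M'$ values of $\omega$ held just *before* these corrections. For $t=1$, simply take $\bar\omega^1$ uniform.
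2. Set $\nu_n^t=\mu_n^{\pi^t,\bar\omega^t}$ and $l_n^t=\nabla f_n^t(\nu_n^t)$.
3. Compute $\pi^{t+1}$ by (6), using the empirical kernel of agents $M',\dots,M$ in episode $t$ and $\tau=\sqrt{2G/T}/(\ell N)$.

### 5.3 Regret analysis

Write $\mu^t:=\mu^{\pi^t,p}$. For any $\nu_n^t$, with $l_n^t=\nabla f_n^t(\nu_n^t)$, the subgradient inequalities at $\mu_n^t$ and $\nu_n^t$ give

$$R_T\le\underbrace{\sum_{t,n}\langle\nabla f_n^t(\mu_n^t)-l_n^t,\ \mu_n^t-\nu_n^t\rangle}_{R_T^{MDP}}+\underbrace{\max_\pi\sum_t\langle l^t,\mu^t-\mu^{\pi,p}\rangle}_{R_T^{policy}}.\tag{7}$$

Lemma 5.2 controls the first term and Lemma 5.3 the second.

**Theorem 5.4.** *For $1\le r\le|\mathcal X|$ and $\alpha\in(0,1]$,*

$$\mathcal R(\mathcal L_r)\le C\ell N\big(b\sqrt T+G^{1/4}\,T\lambda_r\big),$$

$$\mathcal R(\mathcal S_\alpha)\le C\ell N\big(b\sqrt T+\log(2T)\,(N\log|\mathcal X|)^{(1+\alpha)/4}\,T\lambda_1^{1+\alpha}\big).$$

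*Proof.* See Appendix B.4. Algorithm 1 gives the second bound, and the first when $|\mathcal X|\le m$. A blocked variant covers larger state spaces. ∎

**Corollary 5.5.** *For invertible systems and adaptive adversaries, the following hold.*

1. *For fixed $N,|\mathcal A|$ and all $1\le r\le|\mathcal X|$, we have $\mathcal R(\mathcal L_r)=\Theta(\ell\sqrt T+\ell T\lambda_r)$.*
2. *For fixed $N,|\mathcal A|$, we have $\mathcal R(\mathcal S_\alpha)=\tilde\Theta(\ell\sqrt T+\ell T\lambda_1^{1+\alpha})$, hiding logarithms of $T$ and $|\mathcal X|$. For $M=1$ and $|\mathcal X|\ge T$, this is $\tilde\Theta(\ell T^{(3-\alpha)/4})$.*
3. *Under the conditions of Theorem 4.2(3), up to absolute constants,*
$$\mathcal R(\mathcal L_r)\asymp\ell N^{5/4}\Big(\frac{r\log|\mathcal A|}M\Big)^{1/4}T^{3/4}.$$

*Proof.* Combine Theorems 4.2 and 5.4. In part 3, $\lambda_r=(r/m)^{1/4}$, and $T\ge G(M+N)^2$ implies $b\sqrt T\le T(rG/m)^{1/4}$. ∎

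## 6 Showcase example: Greedy MD-CURL

We take Greedy MD-CURL as defined by Equation (12) of Moreno et al. (2023), started from the uniform policy. It evaluates the gradient of $F^t$ at $\mu^{\pi^t,\hat p^t}$, where $\hat p^t$ is the empirical kernel of the episodes before $t$ and $\hat p^1$ is uniform.

An adversary who has seen those episodes can choose an objective that is exactly balanced in the empirical model. The gradient then vanishes and the policy never moves.

**Theorem 6.1.** *Let $2\le d\le m$ and $\alpha\in(0,1]$. On the system of Section 4.1 with $3d$ states and two actions, there are a noise law and an adaptive adversary in $\mathcal S_\alpha$ for which Greedy MD-CURL has*

$$\mathbb E[R_T]\ge c\ell NT(d/m)^{(1+\alpha)/2},$$

*for every learning rate and all exploration parameters.*

*Proof.* See Appendix C. ∎

Taking $d=m$ and $\alpha=1$ gives linear regret on quadratic objectives. Letting $\alpha\to0$ shows that the worst case over $\mathcal L_1$ is at least $c\ell N\sqrt{dT/M}$.

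## 7 Conclusion and future works

For invertible systems and adversaries that see past noise, we determined the minimax regret of online CURL as a function of the rank and the numbers of states, agents and episodes. When $r\le|\mathcal X|\le MT$, the model error per episode is the geometric mean of $\sqrt{r/(MT)}$ and $\sqrt{|\mathcal X|/(MT)}$. These are the errors of estimating $r$ fixed statistics and of estimating the whole noise law.

Three questions remain. Outside Corollary 5.5(3), our bounds differ by factors in $N$ and $\log|\mathcal A|$. Algorithm 1 stores a distribution on $\mathcal E$, and we do not know whether its guarantee can be reached in time polynomial in $N$. Finally, our fourth-root lower bound uses an adversary who sees the noise, and we have not determined the regret when it sees only the policies.

## A Proofs of Section 4: lower bounds

### A.1 Proof of Lemma 4.1

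Set $\kappa:=1/(4\sqrt K)$, and note that $\delta^2\le1/8$. The rule draws auxiliary signs $\sigma^k\in\{\pm1\}^r$ along with $v^k$.

Let $\mathcal G_k$ be generated by the samples before window $k$ and by $(\sigma^{k'},v^{k'})_{k'<k}$. Put $\beta_i:=\mathbb E[\theta_i\mid\mathcal G_k]$. The rule draws $\sigma^k$ uniformly. It then draws the coordinates of $v^k$ independently, with

$$\mathbb P(v_i^k=s\mid\theta,\mathcal G_k,\sigma^k)=\tfrac12\big(1+\kappa\sigma_j^k\,s\,(\theta_i-\beta_i)\big),\qquad i\in I_j,\ s=\pm1.\tag{8}$$

Fix $k$ and $j$, and drop the superscript $k$.

**Step 1: the posterior.** As a function of $\theta$, the likelihood of any history of samples, signs and vectors is a product of factors that each involve one coordinate. The posterior of $\theta$ is therefore always a product measure.

Averaging (8) over this posterior shows that $v$ is uniform given $(\mathcal G_k,\sigma)$. Hence $\sigma$ is uniform given $(\mathcal G_k,v)$. By Bayes' rule,

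$$\mathbb E[\theta_i\mid\mathcal G_k,\sigma,v]=\beta_i+\kappa\sigma_jv_i(1-\beta_i^2),\qquad i\in I_j.\tag{9}$$

**Step 2: $\theta$ stays uncertain.** The posterior mean of $\theta_i$ is a martingale started at zero. By (9), each pair $(\sigma,v)$ moves it by at most $\kappa$.

If its current value is $y$, the next sample equals $(i,s)$, for $s=\pm1$, with probability $(1+\delta sy)/(4d)$. In that case the mean moves by $\delta s(1-y^2)/(1+\delta sy)$. Other samples leave it unchanged. The conditional second moment of this increment is

$$\frac{\delta^2(1-y^2)^2}{2d(1-\delta^2y^2)}\le\frac{\delta^2}{2d}.$$

Martingale increments are orthogonal, so $\mathbb E\beta_i^2\le K\kappa^2+m\delta^2/(2d)=1/8$.

**Step 3: the hidden sign determines the imbalance.** Let $Z:=q^{-1}\sum_{i\in I_j}v_i(\theta_i-\beta_i)$. Given $(\mathcal G_k,\sigma,v)$, it has variance at most $1/q$. By (9), its mean is $\kappa\sigma_j(1-q^{-1}\sum_{i\in I_j}\beta_i^2)$. Since $q\ge1024K$,

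$$\mathbb E|Z-\kappa\sigma_j|\le\kappa/8+q^{-1/2}\le\kappa/4.\tag{10}$$

**Step 4: the window does not reveal the sign.** Condition on $\mathcal G_k$, $v$ and $(\sigma_{j'})_{j'\ne j}$. Let $P_\pm$ be the law of the samples in the window when $\sigma_j=\pm1$.

For $i\in I_j$, the two likelihood factors $1+\kappa\sigma_jv_i(\pm1-\beta_i)$ are at least $1/2$ and differ by $2\kappa$. They shift the log-odds of $\theta_i$ by at most $4\kappa$. The log-odds under $\sigma_j=1$ and $\sigma_j=-1$ therefore differ by at most $8\kappa$.

Further samples add the same amount to both log-odds. The mean is the hyperbolic tangent of half the log-odds. So after any common sequence of samples, the two posterior means satisfy $|y_i^+-y_i^-|\le4\kappa$. For $i\notin I_j$ they coincide.

The $\chi^2$ divergence between the two laws of the next sample is thus

$$\sum_{i\in I_j}\sum_{s=\pm1}\frac{\delta^2(y_i^+-y_i^-)^2}{4d(1+\delta sy_i^-)}\le\frac{8\delta^2\kappa^2}{r(1-\delta^2)}\le\frac{10\delta^2\kappa^2}r.$$

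The chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_+\|P_-)\le\frac{10L\delta^2\kappa^2}r=\frac{10\,qL}{128\,mK}\le\frac12.$$

By Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le1/2$.

**Conclusion.** Write $Y_j(v,u)=A+\delta Z$, where $A:=q^{-1}\sum_{i\in I_j}v_i(u_i+\delta\beta_i)$. Under the conditioning of Step 4, and given the seed, $A$ is a function of the samples in the window. Since $|A+\delta\kappa|+|A-\delta\kappa|\ge2\delta\kappa$,

$$\tfrac12\mathbb E_{P_+}|A+\delta\kappa|+\tfrac12\mathbb E_{P_-}|A-\delta\kappa|\ge\delta\kappa\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\delta\kappa/2.$$

Together with (10), this gives $\mathbb E|Y_j(v,u)|\ge\delta\kappa/4\ge\frac1{46}\sqrt{d/(mK)}$. ∎

### A.2 Proof of Theorem 4.2, parts 1 and 2

It suffices to prove each term separately. We may randomize $\theta$, since some fixed value is at least as bad as the average.

**The term $\sqrt T$.** Take $d=r=1$, $\delta=0$ and $f_n^t(\mu)=\ell\langle w_1^{v^t},\mu\rangle$, where the $v^t$ are independent uniform signs. These linear objectives belong to both classes. Every learner has expected loss zero. The best policy has expected loss $-\frac{\ell N}2\mathbb E|\sum_tv^t|\le-c\ell N\sqrt T$, by Khintchine's inequality.

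This settles every case in which $T\lambda_r\le C\sqrt T$. For part 2, take $r=1$ and note that $\lambda_1^{1+\alpha}\le\lambda_1$.

**The second term.** Put $D=\min\{|\mathcal X|,m\}$, $\rho=\min\{r,m\}\le D$ and $C_1=3\cdot2^{20}$. Then $\lambda_r^4=\rho D/m^2$. If $D<C_1$, then $T\lambda_r\le\sqrt{C_1T}$ and we are done. Otherwise set

$$r'=\min\{\rho,\lfloor D/C_1\rfloor\},\qquad K=\big\lfloor\sqrt{D/(3r')}\big\rfloor.$$

Then $K\ge1024$, $\rho\le2C_1r'$ and $3r'K^2\le D\le12r'K^2$. Consequently $\lambda_r\le C\sqrt{r'K/m}$. If $K>T$, then $r'K/m\le1/K<1/T$, and we are again done.

If $K\le T$, use $r'$ groups of $q=K^2$ sites. This needs $3r'K^2\le|\mathcal X|$ states. Form $K$ windows of $\lfloor T/K\rfloor$ episodes, which cover at least $T/2$ episodes. Each contains $L\le m/K$ samples, so Lemma 4.1 applies.

Use $f^{v^k}$ at every step during window $k$, and the zero objective in the remaining episodes. The learner's vector $u$ has the form required by the lemma, because its own randomness and the agents' action draws can be placed in the seed. By (4), each covered episode has expected loss at least

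$$\frac{\ell N}{92}\sqrt{r'K/m}\ge c\ell N\lambda_r.$$

For part 2, use $f^{v^k,\alpha}$ instead. By Jensen's inequality, each covered episode costs at least $\frac{\ell N}2\big(\frac1{92}\sqrt{K/m}\big)^{1+\alpha}\ge c\ell N\lambda_1^{1+\alpha}$. ∎

### A.3 Proof of Theorem 4.2, part 3

Let $k_0=\lfloor\log_2|\mathcal A|\rfloor$, $N'=\lceil N/2\rceil$ and $S=k_0N'$, so that $G/3\le S\le2G$. We give each agent $S$ loads, one per *channel*. Set

$$K=\big\lfloor\sqrt{m/(rS)}\big\rfloor,\qquad q=SK^2,\qquad d=rq\le m,\qquad \delta=\sqrt{d/(8m)}.$$

The assumption on $T$ gives $K\ge1024$ and $SK\le\sqrt{mS}\le T$.

**The system.** The states are $[d]\times\{-1,0,1\}^S$, of which there are at most $m4^S\le m|\mathcal A|^{N+1}$. Draw $\theta^1,\dots,\theta^S$ independently and uniformly. The first state is the noise, and its site $i$ is uniform. With probability $1/2$ all its loads are zero. Otherwise they are independent signs with means $\delta\theta_i^\iota$, for $\iota\in[S]$.

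Map $\mathcal A$ onto $\{\pm1\}^{k_0}$. The action at step $n\le N'$ writes its signs into the zero coordinates of the $n$-th set of $k_0$ channels. Nothing else changes and there is no further noise, so the system is invertible.

For the at least $N/2$ steps $n\ge N'$, all final loads are functions of $(x_n,a_n)$. At these steps, (4) holds in each channel $\iota$, with $u_i$ the mean sign that a flexible agent of site $i$ writes there. This $u$ depends only on the policy. Writing independent signs with means $-\delta\theta_i^\iota$ balances every site in every channel.

**The adversary.** Form $SK$ windows of $\lfloor T/(SK)\rfloor$ episodes and assign $K$ of them to each channel. Then $L\le m/(SK)$, so $qL\le mK$. The pairs consisting of the site and the load in channel $\iota$ form a stream with law $h_{\theta^\iota}$.

Run one copy of the rule of Lemma 4.1 on each stream, with independent coins. In a window of channel $\iota$, use the corresponding $f^v$ on that channel at steps $n\ge N'$. Use the zero objective at all other steps and episodes.

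The stream of channel $\iota$ already records each agent's site and whether it is flexible. The loads and vectors of the other channels up to any time can therefore be generated from this stream up to that time and an independent seed. So Lemma 4.1 applies to every channel. At least $T/2$ episodes each have expected loss at least

$$\frac{\ell N}{184}\sqrt{rSK/m}\ge c\ell N(rG/m)^{1/4},$$

where we used $K\ge\frac12\sqrt{m/(rS)}$. ∎

### A.4 Proof of Proposition 4.3

As a function of $u\in[-1,1]^d$, the loss of episode $t$ is

$$\ell N\sum_j\Big|\frac1{2d}\sum_{i\in I_j}v_i^tu_i+o_j^t\Big|,\qquad o_j^t:=\mathbb E_{(i,s)\sim h_\theta}\big[v_i^t\,s\,\mathbf 1\{i\in I_j\}\big].$$

After the episode, replace $o_j^t$ by its empirical mean $\hat o_j^t$ over the first $Mt$ samples. The vector $v^t$ is fixed and each summand has second moment at most $1/r$. Hence $\mathbb E\sum_j|\hat o_j^t-o_j^t|\le\sqrt{r/(Mt)}$. The replacement changes the loss by at most $\ell N\sum_j|\hat o_j^t-o_j^t|$, uniformly in $u$.

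Projected online gradient descent has regret at most a constant times the diameter, the gradient bound and $\sqrt T$ (Zinkevich, 2003). Here the diameter is $2\sqrt d$ and the subgradients have norm at most $\ell N/(2\sqrt d)$. Its regret on the modified losses is thus at most $C\ell N\sqrt T$. Adding twice the total replacement error proves the claim. ∎

## B Proofs of Section 5: upper bounds

### B.1 Proof of Lemma 5.1

If $\Psi=\{0\}$, take $\varphi=0$. Otherwise, the theorem of Kiefer and Wolfowitz (1960) gives $\omega^\star\in\Delta_{\mathcal E}$ such that $\psi(e)^2\le\dim(\Psi)\,\omega^\star(\psi^2)$ for all $\psi\in\Psi$ and all $e$.

Let the coordinates of $\varphi$ be an orthonormal basis of $\Psi$ in $L^2(\omega^\star+\omega)$, padded with zeros. The second inequality of the lemma is then immediate. For unit $y$ we have $\langle y,\varphi(e)\rangle^2\le r\,\omega^\star(\langle y,\varphi\rangle^2)\le r$, which gives the first.

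Any $\psi\in\Psi$ with $\|\psi\|_\infty\le1$ equals $\langle y,\varphi\rangle$ for some $y$ with $\|y\|_2^2=(\omega^\star+\omega)(\psi^2)\le2$. The Cauchy–Schwarz inequality gives the third. ∎

### B.2 Proof of Lemma 5.2

If $rH>L$, the trivial bound $4L$ suffices. Otherwise $\gamma=\frac12\sqrt{H/(rL)}\le1/(2r)$.

By Lemma 5.1, $\|\varphi_n(\varepsilon)-\omega_s(\varphi_n)\|_2\le2\sqrt r$. Thus $|U|\le2r$. The same lemma and convexity of the square give $\omega_s(U^2)\le4r$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathrm{KL}(h\|\omega_{s+1})-\mathrm{KL}(h\|\omega_s)=-\gamma h(U)+\log\omega_s(e^{\gamma U})\le-\gamma(h-\omega_s)(U)+4\gamma^2r.$$

The conditional expectation of $(h-\omega_s)(U)$ over the sample is

$$\frac1N\sum_n\|(h-\omega_s)(\varphi_n)\|_2^2\ge\frac1{2N}\sum_n\|h-\omega_s\|^2_{\Psi_{s,n}}.$$

Summing over $s$ bounds the quantity in the lemma by $2H/\gamma+8\gamma rL=8\sqrt{rHL}$. ∎

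### B.3 Proof of Lemma 5.3

Define $\tilde V_0^k:=\langle\hat p_1^k\tilde V_1^k,\mu_0\rangle$ and $\zeta_n^k:=(\hat p_n^k-p_n)\tilde V_n^k$. Note that $|\tilde V_n^k|\le\ell N$.

**Step 1: the learner's loss.** Jensen's inequality, applied backwards in (6), gives

$$e^{-\tau\tilde V_0^k}\le\mathbb E_{\pi^k,\hat p^k}\exp\Big(-\tau\sum_nl_n^k(x_n,a_n)\Big).$$

By Hoeffding's lemma, $\tilde V_0^k\ge\langle l^k,\mu^{\pi^k,\hat p^k}\rangle-\tau\ell^2N^2/2$.

The vector $\mu_n^{\pi^k,\hat p^k}$ is multilinear in $\hat p_1^k,\dots,\hat p_n^k$. These kernels are conditionally independent and unbiased. Therefore

$$\mathbb E\langle l^k,\mu^{\pi^k,p}\rangle\le\mathbb E\tilde V_0^k+\tau\ell^2N^2/2.\tag{11}$$

**Step 2: the comparator's loss.** For every policy $\pi$, the recursion gives

$$\sum_{n=1}^N\langle\tilde Q_n^k-\tilde V_n^k,\mu_n^{\pi,p}\rangle=\langle l^k,\mu^{\pi,p}\rangle-\tilde V_0^k+\sum_{n=1}^N\langle\zeta_n^k,\mu_{n-1}^{\pi,p}\rangle.$$

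Pointwise, $\sum_k(\tilde Q_n^k-\tilde V_n^k)=\tau^{-1}\log(\pi_n^1/\pi_n^{K+1})\ge-\tau^{-1}\log|\mathcal A|$. Hence

$$\sum_k\big(\tilde V_0^k-\langle l^k,\mu^{\pi,p}\rangle\big)\le\frac G\tau+\sum_{k,n}\langle\zeta_n^k,\mu_{n-1}^{\pi,p}\rangle.\tag{12}$$

**Step 3: the sampling error.** Draw an independent pair $(x_0,a_0)\sim\mu_0$ and an independent noise sequence $e\sim h$. Given these, each of the $|\mathcal A|^N$ action sequences determines a trajectory. For all $\pi$ at once, the last sum in (12) is at most

$$\mathbb E_{x_0,a_0,e}\max_{a_1,\dots,a_N}\sum_{k,n}\zeta_n^k(x_{n-1},a_{n-1}).$$

Fix one trajectory. Reveal the kernels in increasing order of $k$ and, within each $k$, in decreasing order of $n$. Then $\tilde V_n^k$ is known before $\hat p_n^k$ is revealed. Each term is therefore conditionally centered and sub-Gaussian with variance proxy $\ell^2N^2/J$.

The sum has variance proxy $K\ell^2N^3/J$. Its expected maximum over the action sequences is at most $\sqrt{2GK\ell^2N^3/J}$.

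**Conclusion.** Combine this with (11) and (12), and note that $G/\tau+\tau K\ell^2N^2/2=\ell N\sqrt{2GK}$. ∎

### B.4 Proof of Theorem 5.4

Suppose $\nu_n^t=\mu_n^{\pi^t,\bar\omega^t}$, and put $\xi_n^t:=\|h-\bar\omega^t\|_{\Psi_n^t}\le2$. For $w\in W(f_n^t)$ we have $|\langle w,\mu_n^t-\nu_n^t\rangle|\le\|w\|_\infty\xi_n^t$. It follows that

$$R_T^{MDP}\le2\ell\sum_{t,n}(\xi_n^t)^{1+\alpha},\tag{13}$$

where $\alpha=0$ for the class $\mathcal L_r$. We complete any unfinished epoch or block with zero objectives, which does not affect the policies played.

**Step 1: the policy term of Algorithm 1.** Within episode $t$, the vector $l^t$ uses only the noises of agents $1,\dots,M'-1$. The objective $F^t$ is chosen before any noise of that episode is drawn. Lemma 5.3 therefore applies with $J=M-M'+1\ge M/2$. It gives $\mathbb E[R_T^{policy}]\le C\ell Nb\sqrt T$.

**Step 2: the model term of Algorithm 1.** The add-one estimate from $k$ samples is $\hat h_n(e)=(1+\mathrm{count}(e))/(k+|\mathcal E_n|)$. Jensen's inequality and $\mathbb E[1/(1+\mathrm{Bin}(k,y))]\le1/((k+1)y)$ give the classical bound

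$$\mathbb E\,\mathrm{KL}(h_n\|\hat h_n)\le\log\mathbb E\sum_e\frac{h_n(e)^2}{\hat h_n(e)}\le\log\frac{k+|\mathcal E_n|}{k+1}.$$

Since $|\mathcal E_n|\le|\mathcal X|$, the expected divergence at the start of epoch $j$ is at most $H_j$. Set

$$\bar H:=N\log\Big(1+\frac{|\mathcal X|-1}m\Big),\qquad \Lambda:=(r\bar H/m)^{1/4}.$$

By concavity of the logarithm, $2^jH_j\le T\bar H$ whenever $2^j\le T$. Convexity of the squared seminorm and Lemma 5.2 yield

$$\mathbb E\sum_{t\in\text{epoch }j}\frac1N\sum_n(\xi_n^t)^2\le8\sqrt{rH_j2^j/M'}\le12\,T\Lambda^2.$$

By Hölder's inequality, the same sum with exponent $1+\alpha$ is at most $12\,T\Lambda^{1+\alpha}(2^j/T)^{(1-\alpha)/2}$. Over the epochs with $2^j<T$, the last factor sums to at most $4$ when $\alpha=0$, and to at most $\log_2(2T)$ in general. Episode 1 adds at most $8\ell N$ to (13).

For $r=1$ we have $\Lambda^4\le N\log|\mathcal X|\cdot\lambda_1^4$, which proves the bound for $\mathcal S_\alpha$. If $r\le|\mathcal X|\le m$, then $\Lambda^4\le N\lambda_r^4\le2G\lambda_r^4$, which proves the bound for $\mathcal L_r$ in that range.

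**Step 3: large state spaces.** If $r>m$, then $\lambda_r=1$ and the trivial bound $R_T\le2\ell NT$ suffices. It remains to treat $r\le m<|\mathcal X|$, where $\lambda_r=(r/m)^{1/4}$.

Let $B$ be the smallest even integer with $B\ge\sqrt{rT/(MG)}$. Then

$$\sqrt{GTB}+T\sqrt{r/(MB)}\le\sqrt{2GT}+2T(rG/m)^{1/4}.\tag{14}$$

If $B>T$, then $2\ell NT\le C\ell N\sqrt{GTB}$, and (14) concludes. Otherwise, cut the episodes into blocks of length $B$ and keep the policy constant in each. One copy of update (6) controls the odd blocks and another the even blocks.

The update for block $k$ is made at the end of block $k+1$, and the new policy is used in block $k+2$. Each half of block $k+1$ contains $J=MB/2$ noise sequences. For every episode $t$ of block $k$, let $\bar\omega^t$ be the empirical law of the first half. Apply (6) to the average of the resulting gradients $l^t$, with the empirical kernel of the second half. For the analysis, append one extra block after the last.

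The first half is independent of $\Psi_n^t$, so Lemma 5.1 gives $\mathbb E(\xi_n^t)^2\le2r/J$. The second half satisfies the condition of Lemma 5.3, and each copy makes at most $2T/B$ updates. By (7) and (13),

$$\mathbb E[R_T]\le4\ell N\Big(\sqrt{GTB}+\sqrt{2GNT/M}+T\sqrt{r/(MB)}\Big).$$

Inequality (14) completes the proof. ∎

## C Proof of Theorem 6.1

Take $r=1$, $\theta=(1,\dots,1)$ and $\delta=\sqrt{d/(32m)}$. Before episode $t$, let $\Sigma_i$ be the sum of the values $s$ over the past samples $(i,s)$ at site $i$.

**Step 1: the objective.** If $\sum_i\Sigma_i\ge0$, set $v_i=1$ wherever $\Sigma_i\le0$. On the other sites, use a common value in $[0,1]$ that makes $\sum_iv_i\Sigma_i=0$. If $\sum_i\Sigma_i<0$, do the same with the signs exchanged. Use $f^{v,\alpha}$ at every step.

**Step 2: the policy never moves.** Suppose $\pi^t$ is uniform. For $t\ge2$,

$$\langle w_1^v,\mu_n^{\pi^t,\hat p^t}\rangle=\frac{\sum_iv_i\Sigma_i}{M(t-1)}=0.$$

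For $t=1$ this inner product vanishes by symmetry. The gradient used by the algorithm is thus zero. Mixing with the uniform policy changes nothing, so $\pi^{t+1}$ is uniform. By induction, $u=0$ in every episode.

**Step 3: the true loss.** Let $n_\pm:=\#\{i:\pm\Sigma_i\ge0\}$. Then $\sum_iv_i\ge\min\{n_+,n_-\}\ge n_+n_-/d$.

Fix $i\ne i'$, and compare (3) with the law obtained by removing the bias at these two sites. Under the latter, $\Sigma_i$ and $\Sigma_{i'}$ are independent and symmetric given the sites and the flexible agents. The event $\{\Sigma_i\ge0,\ \Sigma_{i'}\le0\}$ then has probability at least $1/4$.

The $\chi^2$ divergence between the two laws is $\delta^2/d$ per sample. The total KL divergence is therefore at most $1/32$. By Pinsker's inequality, the event has probability at least $1/8$ under (3).

Summing over ordered pairs gives $\mathbb E\sum_iv_i\ge(d-1)/8\ge d/16$. By (4), $\mathbb E\langle w_1^v,\mu_n^{\pi^t,p}\rangle\ge\delta/32$. The comparator has zero loss, so Jensen's inequality yields

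$$\mathbb E[R_T]\ge\frac{\ell NT}2\Big(\frac\delta{32}\Big)^{1+\alpha}\ge c\ell NT(d/m)^{(1+\alpha)/2}.\qquad∎$$
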